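# Competition is hard without dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldsmith and Mundhenk showed that deciding whether one team can secure a positive expected reward against another in a partially observable stochastic game is complete for $\mathrm{NEXP}^{\mathrm{NP}}$. We show that neither changing states nor exact arithmetic is responsible for this. Consider games, given by tables, in which the hidden state never changes, each agent sees $n$ signals that are i.i.d. given that state, and each agent then acts once. For two teams of two and every fixed $0<\varepsilon<1/2$, it is $\mathrm{NEXP}^{\mathrm{NP}}$-complete to distinguish a guaranteed winning probability of at least $1-\varepsilon$ for all $n$ above a given unary bound from one of at most $\varepsilon$ for all $n$. Without opponents the problem is NEXP-complete. Policies are deterministic, and the lower bounds also hold with private coins.

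## 1 Introduction

Two analysts study the same market. Each has her own stream of data, and each must make one recommendation without consulting the other. A rival firm does the same. Nothing that anyone does affects the market or the data. A single analyst with no rival would just apply Bayes' rule. How hard can it be to advise two?

For general partially observable stochastic games (POSGs), cooperative planning is NEXP-complete [1] and competition between teams is $\mathrm{NEXP}^{\mathrm{NP}}$-complete [2]. The games built in [2] first choose a test and then walk through states that spell out the addresses of tiles. A misplaced tile is noticed with exponentially small probability, and exponentially large penalties make up for this. Does the problem become easier if rewards are bounded and a rough answer will do? What if the signals are identically distributed? What if the agents may have as much data as they like?

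We show that the complexity stays the same when all three concessions are made at once. For two agents against two, with deterministic or privately randomized policies, it is $\mathrm{NEXP}^{\mathrm{NP}}$-hard to tell a game won with probability 99% from one lost with probability 99%. We also show where this stops. Winning with certainty is in NP, and if the agents' signals are independent of each other given the state, the problem is in PSPACE.

The proof has two main parts. One is a probabilistically checkable proof whose addresses are i.i.d. strings and whose soundness does not depend on their length. The other amplifies the gap of a game between teams, by letting the opponents submit a short list of replies.

## 2 Definitions and Preliminaries

### 2.1 Sampling games

A *sampling game* $\mathcal G$ for $k$ agents consists of

- a finite set $\Theta$ of *hidden states* with a prior distribution,
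- finite sets $O_i$ of *signals* and $A_i$ of *actions* for each agent $i$,
- a distribution $\mu_\theta$ on $O_1\times\dots\times O_k$ for each $\theta\in\Theta$, and
- a function $\mathrm{win}:\Theta\times A_1\times\dots\times A_k\to\{0,1\}$.

All of these are given as tables with rational entries.

To play with $n$ signals, draw $\theta$ once, and then draw $n$ tuples independently from $\mu_\theta$. The *view* of agent $i$ is the string in $O_i^n$ formed by the $i$th components. A *policy* is a map $\pi_i:O_i^n\to A_i$. The *team* consists of agents 1 and 2, and it wins if $\mathrm{win}(\theta,a_1,\dots,a_k)=1$. Notice that this function does not see the signals. Agents 3 and 4, if present, are the *opponents*. For $k=2$ and $k=4$ respectively, let

$$\mathrm{val}_n(\mathcal G)=\max_{\pi_1,\pi_2}\Pr[\text{win}],\qquad \mathrm{val}_n(\mathcal G)=\max_{\pi_1,\pi_2}\ \min_{\pi_3,\pi_4}\Pr[\text{win}].$$

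We study the following promise problem for fixed $0<\varepsilon<1/2$.

**The $\varepsilon$-gap problem for $k$ agents:**

> instance: a sampling game $\mathcal G$ for $k$ agents, and $1^m$
>
> query: is $\mathrm{val}_n(\mathcal G)\ge1-\varepsilon$ for all $n\ge m$, or is $\mathrm{val}_n(\mathcal G)\le\varepsilon$ for all $n\ge1$? (One of the two is promised.)

### 2.2 $\mathrm{NEXP}^{\mathrm{NP}}$

We use the standard quantifier form of this class. For $\mathcal L\in\mathrm{NEXP}^{\mathrm{NP}}$ there are a polynomial $p$ with $p(n)\ge n$ and a polynomial-time relation $\mathcal R$ such that

$$w\in\mathcal L\iff\exists y\ \forall z:\ \neg\mathcal R(w,y,z),$$

where $y$ and $z$ range over bit strings of length $2^{p(|w|)}$.

Distances between strings or functions are always relative Hamming distances. We fix a binary code $\mathrm{Enc}$ of distance at least $1/4$ that can be computed and inverted in polynomial time, and whose block lengths are powers of two. A Reed–Solomon code of rate at most $1/2$ concatenated with the Hadamard code will do.

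### 2.3 Domino tilings

**Definition 2.1** *A tile type $T=(\Gamma,V,H)$ has a set $\Gamma$ of tiles containing $0,1,\square$, and sets $V,H\subseteq\Gamma^2$ of allowed vertical and horizontal pairs. Given $c\ge2$ and $m$, a* valid tiling *fills the square of side $2^{cm}$, respects $V$ and $H$, and has first row $X\square\cdots\square$ for some $X\in\{0,1\}^{2^m}$. We call $X$ its* message *and regard it as a function on $\{0,1\}^m$. The set of messages of valid tilings is $\mathrm{Msg}(T)$.*

**Lemma 2.2** *For $\mathcal L\in\mathrm{NEXP}^{\mathrm{NP}}$ there are a constant $c$ and a polynomial-time map $w\mapsto(1^m,T_1,T_2)$ such that*

1. *distinct members of $\mathrm{Msg}(T_1)$ have distance at least $1/4$, and*
2. *$\mathrm{Msg}(T_2)\subseteq\mathrm{Msg}(T_1)$, with equality exactly when $w\notin\mathcal L$.*

*For $\mathcal L\in\mathrm{NEXP}$ there are a constant $c$ and a polynomial-time map $w\mapsto(1^m,T)$ such that $\mathrm{Msg}(T)\neq\emptyset$ exactly when $w\in\mathcal L$.*

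**Proof** Let $2^m$ be the length of $\mathrm{Enc}(y)$. The sets $\{\mathrm{Enc}(y)\}$ and $\{\mathrm{Enc}(y):\exists z\,\mathcal R(w,y,z)\}$ are accepted in time $2^{O(m)}$ by nondeterministic one-tape machines of polynomial size that have $w$ and $m$ built in.

Apply the usual translation of computations into tilings [3], with $c$ large enough for every computation to fit. The head starts on the first blank and never leaves the square. Each later tile records on which side the head lies, so no second head can enter from a margin. Accepting configurations repeat, and rejecting ones have no successor. For NEXP, use a machine that ignores $X$ and can accept exactly when $w\in\mathcal L$. $\square$

**Remark.** We do not use the $\Sigma_2$ tiling problem of [2, Theorem 2.2]. It has one tile type and no boundary conditions, and asks whether some tiled square has a final row that is the initial row of no tiled square. As defined there, that problem lies in NEXP.

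Indeed, suppose every final row can be followed by one more row. Appending that row and deleting the first gives another tiled square, so every final row can be continued indefinitely. An instance is therefore positive exactly when some final row has no successor, and this is checked by guessing the square and scanning its final row. The main theorem of [2] is nevertheless correct, and it follows from Corollary 3.8 below.

### 2.4 Local tests

We need two published results. Degree always means total degree, and the degree of a vector of polynomials is the largest degree of a component.

**Theorem 2.3** (Friedl and Sudan [4, Theorem 13]) *There is a constant $c_0$ with the following property. Let $F$ be a prime field with $|F|\ge c_0d$, let $\Psi:F^N\to F$, and let $\gamma_{z,v}$ be univariate polynomials of degree at most $d$. If*
$$\Pr_{z,v\in F^N,\ s\in F}[\gamma_{z,v}(s)\ne\Psi(z+sv)]\le\beta\le1/16,$$
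*then $\Psi$ is within distance $2\beta$ of a polynomial of degree at most $d$.*

We take $c_0\ge2$. The theorem then extends to values in $F^\lambda$, with $4\beta$ in place of $2\beta$. To see this, let $\varphi_a$ be the polynomial close to $\langle a,\Psi\rangle$, for $a\in F^\lambda$. The polynomial $\varphi_a+\varphi_b-\varphi_{a+b}$ is nonzero on at most a fraction $6\beta<1/2$ of the points, so it is zero by the Schwartz–Zippel lemma. Hence $\varphi_a=\langle a,\Phi\rangle$ for one $\Phi$ of degree at most $d$. Averaging over $a$ gives $(1-1/|F|)\Pr[\Psi\ne\Phi]\le2\beta$.

**Theorem 2.4** (assignment testers; Dinur [5], building on [6, 7]) *There are constants $Q$ and $\kappa>0$ and a polynomial-time algorithm that turns a Boolean circuit into a list of constraints, each reading $Q$ bits from the circuit's input $I$ and an auxiliary string. If $I$ is accepted, some auxiliary string satisfies all constraints. For every $I$ and every auxiliary string, the fraction of violated constraints is at least $\kappa$ times the distance from $I$ to the set of accepted inputs.*

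The distance to the empty set is taken to be 1.

## 3 Results

With one signal, cooperative sampling games are static team decision problems, which are NP-complete [8]. Approximate cooperative planning with general dynamics is NEXP-hard [9]. Two-prover systems give NEXP-hardness with arbitrarily small constant error [10, 11, 12]. Alternating versions of proof checking are studied in [13, 14], and exact maxmin values of compactly described games are classified in [15]. The referees of the proof systems for NEXP compute with the whole of each question. The referee of a sampling game knows only $\theta$, which has logarithmic length, and cannot even tell the first signal from the last. We know of no earlier NEXP lower bound in this setting, and of no version of the theorem of [2] with a constant gap.

We begin with two restrictions that do make the problem easier.

**Proposition 3.1** *Consider sampling games for two or four agents.*

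1. *Whether $\mathrm{val}_n(\mathcal G)=1$ does not depend on $n\ge1$, and can be decided in NP.*
2. *If every $\mu_\theta$ is a product distribution over the agents, then comparing $\mathrm{val}_n(\mathcal G)$ with a rational threshold is in PSPACE, for unary $n$.*

**Proof** (1) Value 1 means that the team wins for every possible state and views, whatever actions the opponents take. If $\pi_1,\pi_2$ do this with $n$ signals, then the policies $o\mapsto\pi_i(o,\dots,o)$ do it with one. Conversely, extra signals can be ignored. Policies for one signal can be guessed and checked in polynomial time.

(2) A policy matters only through the numbers $\Pr[\text{action}=a\mid\theta]$. These form a vector with polynomially many bits. An alternating machine checks in polynomial time that a vector comes from a policy. At each prefix of the view, it guesses how the vector splits into the contributions of the one-signal extensions, and it verifies one contribution universally. At a full view it guesses the action and compares. So achievable vectors are recognized in PSPACE, and we can quantify over them. $\square$

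**Lemma 3.2** *The $\varepsilon$-gap problem is in NEXP for two agents and in $\mathrm{NEXP}^{\mathrm{NP}}$ for four.*

**Proof** It suffices to decide whether $\mathrm{val}_m(\mathcal G)>1/2$. Guess the team's policies, which are tables of exponential size. With two agents, evaluate them. With four, ask the oracle whether some tables for the opponents hold the winning probability to at most $1/2$. $\square$

For the lower bounds we need a way to check a tiling. A *test* is a sampling game for $Q$ agents with a common signal set $O$ and actions $\{0,1\}$, in which all agents must use the same policy. We call this policy the *oracle*, and we call the strings in $O^n$ its *locations*. The test *rejects* when the game is lost.

Our tests have distinguished locations
$$\big((\mathsf D,i,u_1),\dots,(\mathsf D,i,u_n)\big),$$
where $u\in\{0,1\}^n$ and $i$ indexes the bits of an encoding of $m+1$ bits. The restriction of the oracle to these locations is its *display* $D$. We write $D(u)$ for the word obtained as $i$ varies.

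A *selection* $S$ is a sequence of $m$ distinct indices from $\{1,\dots,n\}$, and $u_S$ denotes the corresponding entries of $u$. For a message $X$, put
$$D_{S,X}(u)=\mathrm{Enc}\big(u_S,X(u_S)\big).$$
The test cannot prescribe which signals serve as an address. The next lemma makes the oracle choose $m$ of them and keep to its choice.

**Lemma 3.3** *For every $c$ there is $C\ge1$ such that, for every fixed $\eta>0$, a test can be computed from $(1^m,T)$ in polynomial time that has the following properties for all $n\ge1$.*

1. *For every selection $S$ and $X\in\mathrm{Msg}(T)$, some oracle with display $D_{S,X}$ is rejected with probability at most $\eta$.*
2. *If an oracle is rejected with probability $\alpha<1/C$, then its display is within distance $C\alpha$ of $D_{S,X}$ for some selection $S$ and some $X\in\mathrm{Msg}(T)$.*

**Proof** We regard $n$ field elements as one element of the ring $F^n$. Ring operations treat all coordinates alike, so they preserve the property of being i.i.d. Moreover, the only nonzero ring homomorphisms $F^n\to F$ are the coordinates. This characterization underlies the long code test of [16]. We combine it with the test for vanishing on a cube from [17], and then use the low-degree testing and composition methods of [18, 6, 7].

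*The tiling as equations.* Identify $\Gamma$ with $\{0,\dots,|\Gamma|-1\}$ inside a prime field $F$. A cell has an address of $2cm$ bits, row first, with the most significant bits first. The message cells thus have the addresses $(0,\dots,0,v)$ with $v\in\{0,1\}^m$.

For a pair $\xi\in\{0,1\}^{4cm}$ of cells carrying values $a,b\in F$, let

$$\begin{aligned}
P_1&=\textstyle\prod_{\gamma\in\Gamma}(a-\gamma),\\
P_2&=[\text{the second cell follows the first in its row}]\cdot[(a,b)\notin H],\\
P_3&=[\text{the second cell follows the first in its column}]\cdot[(a,b)\notin V],\\
P_4&=[\text{the first cell is a message cell}]\cdot a(a-1),\\
P_5&=[\text{the first cell is any other cell of the first row}]\cdot(a-\square).
\end{aligned}$$

Each bracket stands for a polynomial. For the brackets on tiles, interpolate over $\Gamma^2$. For those on cells, use $\mathrm{eq}(x,y)=1-(x-y)^2$ on bits, products for conjunctions, and
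$$\sum_l\ \prod_{i<l}\mathrm{eq}(x_i,y_i)\cdot(1-x_l)y_l\cdot\prod_{i>l}x_i(1-y_i)$$
for the statement $y=x+1$. Each $P_e(\xi,a,b)$ can be evaluated in polynomial time and has degree at most $\Delta=4cm+2|\Gamma|$. An assignment of field elements to cells is a valid tiling exactly when all five vanish on all pairs of cells.

Put $d=2cm\Delta$. Choose the prime $q=|F|$ of polynomial size with $q\ge\max(c_0d,\,2\Delta d,\,m^2/\eta)$.

*An algebraic check.* Let $R=F^n$, with coordinatewise operations. We consider a function $\Phi:R^{4c}\to F^\lambda$ whose components are named
$$\ell_1,\dots,\ell_m,\qquad f,\qquad g_1,\dots,g_m,\qquad h_{e,i}\quad(e\le5,\ i\le4cm).$$
Its degree is measured in the $4cn$ field variables. We give $\ell$ one argument from $R$, $g$ two, and $f$ $2c$, with the remaining arguments set to zero. On a tuple of ring elements, $\ell=(\ell_1,\dots,\ell_m)$ is applied to each entry. Write $f_0(x)=f(0,\dots,0,x)$.

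Draw $x,y\in R$, $p,p'\in R^{2c}$ and $u\in\{0,1\}^n\subseteq R$ uniformly and independently. Put $\xi=(\ell(p),\ell(p'))\in F^{4cm}$, and check the following.

- (a) For all $i$, $\ell_i(x+y)=\ell_i(x)+\ell_i(y)$ and $\ell_i(xy)=\ell_i(x)\ell_i(y)$.
- (b) The values $\ell_1(x),\dots,\ell_m(x)$ are nonzero and distinct.
- (c) $f_0(x+y)-f_0(x)=\sum_i\ell_i(y)\,g_i(x,y)$.
- (d) For all $e$, $P_e(\xi,f(p),f(p'))=\sum_i(\xi_i^2-\xi_i)\,h_{e,i}(p,p')$.
- (e) The *output* $(\ell(u),f_0(u))$ lies in $\{0,1\}^{m+1}$.

The check reads $\Phi$ at points $z_1,\dots,z_r$, where $r$ depends only on $c$. Its verdict and output are functions of the values read, and these functions do not depend on $n$.

**Claim 1** *For every selection $S$ and $X\in\mathrm{Msg}(T)$, some $\Phi$ of degree at most $d$ passes with probability at least $1-\eta$ and has output $(u_S,X(u_S))$ for every $u$. Conversely, every $\Phi$ of degree at most $d$ that passes with probability greater than $1/2$ has this output for every $u$, for some such $S$ and $X$.*

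For the first part, let $\hat\tau$ be the multilinear extension of a valid tiling with message $X$. Set $\ell(x)=x_S$ and $f(p)=\hat\tau(\ell(p))$. Then (a) and (e) hold, and the output is as stated.

The left side of (c) is a polynomial in $x_S,y_S$ in which every monomial contains a variable of $y_S$. This gives the $g_i$. The left side of (d) is a polynomial in $\xi$ of degree at most $d$ that vanishes on the Boolean cube. Dividing successively by the $\xi_i^2-\xi_i$ leaves a multilinear remainder that vanishes on the cube, and so is zero. The quotients are the $h_{e,i}$. Only (b) can fail, and it does so with probability at most $m^2/q\le\eta$.

For the converse, the equations in (a), (c) and (d) have degree at most $\Delta d\le q/2$ in uniformly random field elements. By the Schwartz–Zippel lemma they hold identically. So each $\ell_i$ is additive, and hence linear, since $F$ is a prime field. On the unit vectors, multiplicativity gives $\ell_i(e_j)^2=\ell_i(e_j)$ and $\ell_i(e_j)\ell_i(e_{j'})=0$ for $j\ne j'$. Thus $\ell_i$ is zero or a coordinate. Since (b) holds for some $x$, we have $\ell(x)=x_S$ for a selection $S$.

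Let $\iota:F^m\to R$ place its argument in the coordinates $S$ and zeros elsewhere. By (d), the map $(v_1,\dots,v_{2c})\mapsto f(\iota v_1,\dots,\iota v_{2c})$ on Boolean addresses is a valid tiling. Its message is $X(v)=f_0(\iota v)$. Finally, apply (c) with $x=\iota(u_S)$ and $y=u-x$. Since $\ell(y)=0$, we get $f_0(u)=X(u_S)$. This proves Claim 1.

*The test.* In addition to $x,y,p,p',u$, draw a point $z_0$ and directions $v_0,\dots,v_r$ uniformly and independently from $R^{4c}$. Let $\omega$ denote all these choices. The oracle has three parts:

- a word $W(z)$ for each $z\in R^{4c}$, intended to be $\mathrm{Enc}(\Phi(z))$,
- the display $D$, and
- an auxiliary string $\Pi(\omega)$ for each $\omega$.

Form a word $I(\omega)$ with two halves. The first lists the blocks $W(z_j+sv_j)$, where $s$ ranges over $F$ for $j=0$ and over $F\setminus\{0\}$ for $1\le j\le r$. The second is $D(u)$. Each half is repeated so that the two have equal length.

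Consider a circuit that accepts a word of this format exactly when there are curves $\gamma_0,\dots,\gamma_r:F\to F^\lambda$ of degree at most $d$ such that

- the blocks are $\mathrm{Enc}(\gamma_j(s))$,
- the values $\gamma_1(0),\dots,\gamma_r(0)$ pass the algebraic check, and
- the second half consists of copies of the encoding of the resulting output.

The curves can be found by interpolation, so the circuit has polynomial size. It depends on neither $n$ nor $\omega$. Apply Theorem 2.4 to it. The test chooses one of the constraints uniformly and evaluates it on $I(\omega)$ and $\Pi(\omega)$.

This is a sampling game of polynomial size. The hidden state is the chosen constraint. The randomness $\omega$ consists of a constant number of vectors of length $n$, so it is a sequence of $n$ i.i.d. columns, each from a set of size $q^{O(1)}$. We address a bit of $W(z)$ or $\Pi(\omega)$ just as we address a bit of $D(u)$: by the string of columns of $z$ or $\omega$, with the name of the part and the index of the bit attached to every symbol. Once the constraint is fixed, the $\nu$th symbol of each queried location is a function of the $\nu$th column of $\omega$. This function is the same for all $\nu$ and all $n$.

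Property 1 follows from Claim 1. Encode $\Phi$ as intended, take $\gamma_j(s)=\Phi(z_j+sv_j)$, and supply a satisfying $\Pi(\omega)$ whenever the algebraic check passes.

**Claim 2** *Property 2 holds for a large enough $C$ that depends only on $c$.*

In this argument $O(\cdot)$ hides constants that depend only on $c$. The expected distance from $I(\omega)$ to an accepted word is at most $\alpha/\kappa<1$. For each $\omega$ choose a nearest accepted word, with curves $\gamma^\omega_j$ and output $o^\omega$. Let $\Psi(z)\in F^\lambda$ be a vector whose encoding is nearest to $W(z)$. The encoding of any other vector has distance at least $1/8$ from $W(z)$. Each line occupies a constant fraction of $I(\omega)$, so for every $j$,

$$\Pr_{\omega,s}\big[\Psi(z_j+sv_j)\ne\gamma_j^\omega(s)\big]=O(\alpha),\qquad \mathbb E_\omega\,\mathrm{dist}\big(D(u),\mathrm{Enc}(o^\omega)\big)=O(\alpha).\tag{1}$$

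Take $j=0$, and for each $(z_0,v_0)$ fix the rest of $\omega$ so as to minimize the disagreement. The vector form of Theorem 2.3 gives a $\Phi$ of degree at most $d$ within distance $O(\alpha)$ of $\Psi$.

For $j\ge1$ and $s\ne0$, the point $z_j+sv_j$ is uniform. So the first bound in (1) also holds with $\Phi$ in place of $\Psi$. Two distinct curves of degree at most $d$ differ at half or more of the nonzero $s$. Hence, with probability $1-O(\alpha)$, we have $\gamma_j^\omega(0)=\Phi(z_j)$ for all $j\ge1$. In that event $\Phi$ passes the algebraic check with output $o^\omega$.

For large $C$ this probability exceeds $1/2$. Claim 1 then gives $S$ and $X$ such that $o^\omega=(u_S,X(u_S))$ with probability $1-O(\alpha)$. The second bound in (1) completes the proof. $\square$

A test can be played by two agents in the usual way. The first agent is shown one of the $Q$ locations, chosen uniformly, and answers with a bit. Her policy is thus an oracle. Her partner is shown the constraint and all $Q$ locations, and answers with $Q$ bits. They pass if these bits satisfy the constraint and agree with the first agent at the chosen location. The choice of location becomes part of the hidden state, so this is again a sampling game.

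Suppose the oracle is rejected with probability $\alpha$. Then the pair fails with probability at least $\alpha/Q$, and with probability exactly $\alpha$ if the partner reports the oracle truthfully.

We next build a game with three parts, following the outline of [2]. In place of a winning condition it has two checks. The *team check* depends on $\theta$ and the actions of agents 1 and 2. The *opponent check* depends on $\theta$ and the actions of agents 1, 3 and 4.

**Lemma 3.4** *For $\mathcal L\in\mathrm{NEXP}^{\mathrm{NP}}$ there are $\delta>0$ and $K\ge1$ such that, for every fixed $\eta>0$, a game $\mathcal G_0$ with two such checks and at most $2^Q$ actions per agent can be computed from $(w)$ in polynomial time, with the following properties. Here $m$ is as in Lemma 2.2.*

1. *Given $\theta$ and the action of agent 2, at most one action of agent 1 passes the team check.*
2. *If $w\in\mathcal L$ and $n\ge m$, the team has policies under which the team check fails with probability at most $\eta$, and the opponent check fails with probability at least $\delta$ for all policies of the opponents.*
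3. *If $w\notin\mathcal L$ and $n\ge1$, then for every policy $\sigma$ of agent 1 the opponents have a pair of policies $\mathrm{reply}(\sigma)$ such that, for every policy of agent 2,*
$$\Pr[\text{opponent check fails}]\le K\Pr[\text{team check fails}]+\eta.$$

**Proof** Take $T_1,T_2$ from Lemma 2.2 and their tests from Lemma 3.3. Agents 1 and 3 play the oracles, and agents 2 and 4 are their partners. The hidden state selects one of three parts, each with probability $1/3$. An agent who has nothing to see receives blank signals.

- *First part.* Agents 1 and 2 play the test for $T_1$, and this is the team check. The opponent check passes.
- *Second part.* Agents 3 and 4 play the test for $T_2$, and this is the opponent check. The team check requires agent 1 to answer 0.
- *Third part.* Agents 1, 2 and 3 are shown the same uniformly random location of the display. The team check requires the bit of agent 1 to equal the first bit of agent 2. The opponent check requires it to equal the bit of agent 3.

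Property 1 is immediate. Put $\delta=1/(96QC)$ and $K=3QC$.

Let $w\in\mathcal L$ and $n\ge m$. The team chooses $X\in\mathrm{Msg}(T_1)\setminus\mathrm{Msg}(T_2)$ and a selection $S$. Agent 1 uses the oracle of Lemma 3.3(1), answering 0 on the blank view, and agent 2 reports it truthfully. The team check fails with probability at most $\eta$.

Suppose the oracle of agent 3 is rejected with probability $\alpha$. If $\alpha\ge1/(32C)$, the second part alone contributes failure probability $\delta$. Otherwise her display is within $1/32$ of some $D_{S',X'}$ with $X'\in\mathrm{Msg}(T_2)$. If $S'\ne S$, then $u_{S'}\ne u_S$ for at least half of all $u$. If $S'=S$, then $X'(u_S)\ne X(u_S)$ for at least a quarter. In both cases $D_{S',X'}$ has distance at least $1/16$ from $D_{S,X}$. So the third part contributes at least $\frac13\cdot\frac1{32}\ge\delta$.

Now let $w\notin\mathcal L$, and let $\sigma$ be rejected with probability $\alpha$ by the test for $T_1$. The team check fails with probability at least $\alpha/(3Q)$. It therefore suffices to find a reply that fails with probability at most $C\alpha+\eta$. If $\alpha\ge1/C$, any reply does. Otherwise the display of $\sigma$ is within $C\alpha$ of some $D_{S,X}$ with $X\in\mathrm{Msg}(T_1)=\mathrm{Msg}(T_2)$. The opponents then play truthfully the oracle that Lemma 3.3(1) gives for $T_2$, $S$ and $X$. $\square$

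It remains to widen the gap. The parallel repetition theorem [12] does not do this by itself. When $w\notin\mathcal L$, the opponents need a reply to every policy in the repeated game, and Lemma 3.4 provides one only for policies that treat the rounds separately.

We first hide each real view among decoys, an idea of Feige and Kilian [11]. The proof of the next lemma adapts the entropy argument behind the de Finetti theorems of Brandão and Harrow [19].

Let $\mu$ be a distribution on a finite set $\mathcal U$ of views, and let $U_1,\dots,U_t$ be independent *real* views drawn from $\mu$. An agent receives a $t\times N$ array. Row $j$ contains $U_j$ at an independent, uniformly random position, and all other entries are fresh independent draws from $\mu$. She answers every entry with an element of a finite set $A$, possibly using private coins. Let $a_j$ be her answer to $U_j$.

**Lemma 3.5** *For all $t$, $|A|\ge2$ and $\zeta>0$ there is $N$, independent of $\mathcal U$ and $\mu$, with the following property. For every policy there is a random tuple of functions $\sigma_1,\dots,\sigma_t:\mathcal U\to A$, independent of the real views, such that $(U_j,a_j)_{j\le t}$ and $(U_j,\sigma_j(U_j))_{j\le t}$ have total variation distance at most $\zeta$.*

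**Proof** Put $h=\ln|A|$, $M=\lceil th/\zeta^2\rceil$ and $N=M+tM^2$. Draw an i.i.d. array $(x_{j,k})$, shuffle each row, apply the policy, and undo the shuffles to obtain answers $a_{j,k}$. The law of the array of pairs $(x_{j,k},a_{j,k})$ is invariant under permuting any one row. Each of its columns is distributed as $(U_j,a_j)_{j\le t}$.

For $0\le r<M$, let $Z_r$ be the first $r$ columns. Write $(U_j,a_j)$ for the entries of column $r+1$, and $B_j$ for the entries of that column in the rows before $j$. To generate the functions, first draw $Z_r$. Then draw each value $\sigma_j(x)$ independently from the law of $a_j$ given $Z_r$ and $U_j=x$, using any value if that condition has probability zero.

By the chain rule, the relative entropy of the true law of the first $r+1$ columns with respect to the simulated law is

$$\sum_{j=1}^t\Big(I(U_j;Z_r,B_j)+I(a_j;B_j\mid U_j,Z_r)\Big).\tag{2}$$

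Consider the first term. The views $x_{j,k}$ with $k>r$ are independent of each other and of the views in $(Z_r,B_j)$. The latter tuple contains at most $tM$ answers. Therefore
$$\sum_{k>r}I(x_{j,k};Z_r,B_j)\le I\big((x_{j,k})_{k>r};Z_r,B_j\big)\le tMh.$$
The summands are equal by symmetry, so each is at most $tMh/(N-M)=h/M$.

For the second term, exchange positions $r+1$ and $N$ in row $j$. This gives
$$I(a_j;B_j\mid U_j,Z_r)=I(a_{j,N};B_j\mid x_{j,N},Z_r)\le I(a_{j,N};Z_{r+1}\mid x_{j,N},Z_r).$$
Over $r=0,\dots,M-1$, the right sides sum to $I(a_{j,N};Z_M\mid x_{j,N})\le h$.

Hence (2) is at most $2th/M$ for some $r$. By Pinsker's inequality the distance is at most $\sqrt{th/M}\le\zeta$. $\square$

The opponents still do not know which tuple of functions agent 1 has drawn. But neither does agent 2, who must agree with her. If he can do so with noticeable probability, then a few independent draws will also reproduce her answers. This is the purpose of the list in the next proof. Short lists play a related role in direct product testing [20].

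**Lemma 3.6** *For every fixed $0<\varepsilon<1/2$, the $\varepsilon$-gap problem is hard for $\mathrm{NEXP}^{\mathrm{NP}}$ with four agents, and hard for NEXP with two. The reductions remain valid if the agents have private coins.*

**Proof** Let $\mathcal L\in\mathrm{NEXP}^{\mathrm{NP}}$, with $\delta$ and $K$ from Lemma 3.4. Put $\zeta=\varepsilon/8$ and $L=\lceil4/\varepsilon\rceil$. Choose $t$ so that
$$Le^{-\delta^2t/2}\le\varepsilon/4\qquad\text{and}\qquad eL(1+1/K)^{-\delta t/2}\le\varepsilon/4.$$
Build $\mathcal G_0$ with $\eta=\varepsilon/(4t)$. Take $N$ from Lemma 3.5 for $|A|=2^{QL}$. The same $N$ serves for smaller answer sets.

The game $\mathcal G$ consists of $t$ independent copies of $\mathcal G_0$, called *rounds*, which are played simultaneously. Each agent receives her $t$ views hidden in a $t\times N$ array as above. The positions are independent, and each decoy is her view in a fresh copy of $\mathcal G_0$. Agents 1 and 2 answer each entry with one action. Agents 3 and 4 answer each entry with a list of $L$ actions. Only the answers to real views count. The team wins if

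- the team check passes in all $t$ rounds, and
- for every $l\le L$, the opponent check, applied to the $l$th actions in the lists, fails in at least $\delta t/2$ rounds.

This is a sampling game. Its hidden state comprises the hidden states of all copies and the positions of the real views. An agent's $\nu$th signal is the array of the $\nu$th signals of her entries. Since $t,N,L$ are constants, the tables have polynomial size and the number of actions is constant.

Given an agent's real views, her decoys, positions and coins are independent of everything else that determines the outcome. So replacing her by independently drawn functions from Lemma 3.5 changes the winning probability by at most $\zeta$.

**Claim 3** *If $w\in\mathcal L$ and $n\ge m$, the team can guarantee winning probability $1-\varepsilon$.*

The team answers every entry by the policies of Lemma 3.4(2). Some team check fails with probability at most $t\eta$. Given any policies of the opponents, replace both by random tuples of functions, and condition on these tuples. For fixed $l$ the rounds are now independent, and in each the opponent check fails with probability at least $\delta$. By Hoeffding's inequality, fewer than $\delta t/2$ failures occur with probability at most $e^{-\delta^2t/2}$. So the team loses with probability at most
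$$t\eta+2\zeta+Le^{-\delta^2t/2}\le\varepsilon.$$

**Claim 4** *If $w\notin\mathcal L$ and $n\ge1$, then against any policies of the team, the opponents have deterministic policies that hold the winning probability to at most $\varepsilon$.*

At a cost of $2\zeta$, replace agents 1 and 2 by independent random tuples $\sigma^0$ and $\rho$. Draw $L$ further independent tuples $\sigma^1,\dots,\sigma^L$ with the law of $\sigma^0$. In row $j$, the opponents compute the $l$th actions of their lists by $\mathrm{reply}(\sigma^l_j)$. We bound the winning probability on average over $\sigma^1,\dots,\sigma^L$. Some fixed choice then does at least as well for the opponents.

For $0\le l\le L$, let $E_l$ be the event that $\sigma^l$ and $\rho$ pass the team check in all rounds. The $L+1$ events "$E_l$ is the only one that occurs" are disjoint and equally likely. So $E_0$ occurs alone with probability at most $1/(L+1)$.

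If the team wins and $E_0$ does not occur alone, then $E_0$ and $E_l$ both occur for some $l\ge1$. By Lemma 3.4(1), $\sigma^0$ and $\sigma^l$ then give the same answers to all real views. Hence the following event $F_l$ occurs: with agent 1 playing $\sigma^l$, all team checks pass, and the replies to $\sigma^l$ fail in at least $\delta t/2$ rounds.

To bound $\Pr[F_l]$, condition on $\sigma^l$ and $\rho$. In the play just described, define
$$Y_j=\begin{cases}0&\text{if the team check fails in round }j,\\ 1&\text{if both checks pass in round }j,\\ 1+1/K&\text{if only the opponent check fails in round }j.\end{cases}$$
The $Y_j$ are independent. By Lemma 3.4(3),
$$\mathbb E\,Y_j\le1-\Pr[\text{team check fails}]+\tfrac1K\Pr[\text{opponent check fails}]\le1+\eta.$$
On $F_l$ their product is at least $(1+1/K)^{\delta t/2}$. Since $(1+\eta)^t\le e$, Markov's inequality gives $\Pr[F_l]\le e(1+1/K)^{-\delta t/2}$. Altogether the team wins with probability at most
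$$2\zeta+\frac1{L+1}+eL(1+1/K)^{-\delta t/2}\le\varepsilon.$$
This proves Claim 4, and with it the lemma for four agents.

For two agents, let $\mathcal L\in\mathrm{NEXP}$, take $T$ from Lemma 2.2, and use the two-agent form of its test. If $w\in\mathcal L$, the agents can pass with probability at least $1-\eta$ for all $n\ge m$. If $w\notin\mathcal L$, then $\mathrm{Msg}(T)$ is empty, so by Lemma 3.3(2) they fail with probability at least $1/(QC)$ for all $n$.

Play $t$ rounds with decoys and require all of them to pass. In the first case the value is at least $1-t\eta$. In the second it is at most $2\zeta+(1-1/(QC))^t$, by Lemma 3.5. Choose $\zeta$, then $t$, then $\eta$ to obtain the gap.

Lemma 3.5 allows private coins, so both reductions do too. $\square$

Applying the reductions to one fixed complete language for each class, and adding Lemma 3.2, we obtain the main result.

**Theorem 3.7** *For every fixed $0<\varepsilon<1/2$, the $\varepsilon$-gap problem for sampling games is complete for $\mathrm{NEXP}^{\mathrm{NP}}$ with two agents against two, and complete for NEXP with two cooperating agents. Hardness holds with a number of actions that depends only on $\varepsilon$, and with or without private coins.*

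Since $\mathrm{NP}\ne\mathrm{NEXP}$, Proposition 3.1(1) shows unconditionally that $1-\varepsilon$ cannot be replaced by 1.

Finally, we return to the setting of [2], where a POSG is given by tables and the horizon is the size of its description.

**Corollary 3.8** *Fix $0<\varepsilon<1/2$. Consider POSGs for two agents against two, with rewards in $\{0,1\}$ and with transitions and observations that do not depend on the actions. It is $\mathrm{NEXP}^{\mathrm{NP}}$-hard to distinguish whether the expected reward per step that the team can guarantee is at least $1-\varepsilon$ or at most $\varepsilon$. The same holds for the expected reward in the last step.*

**Proof** Take an instance $(\mathcal G,1^m)$ of the $(\varepsilon/2)$-gap problem. The POSG has an initial state with reward 0, and states $(\theta,o_1,\dots,o_4)$, in which agent $i$ observes $o_i$ and the team receives $\mathrm{win}(\theta,a_1,\dots,a_4)$. The first transition draws $\theta$ and a tuple of signals. Every later transition redraws only the signals. Add unreachable states until the horizon exceeds $2m/\varepsilon$.

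A history-dependent policy is just a separate policy for each number of signals. So the guaranteed total reward is the sum of the values $\mathrm{val}_n(\mathcal G)$ over the steps after the first. All but a fraction $\varepsilon/2$ of the steps, including the last, have $n\ge m$. $\square$

Replacing reward 0 by $-1$ recovers the hardness theorem of [2], now with rewards $\pm1$.

## 4 Conclusion

The full complexity of competition between teams is already present when the agents only collect i.i.d. data and act once, and it survives any constant additive error below $1/2$. The hardness does depend on correlation between the agents' signals, unless PSPACE equals NEXP, and on the team's tolerating a small chance of losing.

Our games have polynomially many hidden states and signals, with an exponent that grows as $\varepsilon$ shrinks. We do not know whether a constant number of hidden states would suffice. The proof of Claim 4 also uses the assumption that the teammates have no shared secret coins beyond their signals, and we make no claim about teams that have them.
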